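# Can One Budget Cover Every Group? Sharp Limits for Online Time-to-Success Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Checking a predictive bound on an agent's time-to-success can cost as many interactions as the bound itself. The coverage guarantee of Lotan, Feldman and Romano (2026) is governed by the largest such cost and holds on average over all tasks. We ask which *moment* of a group's own costs can replace this maximum when many overlapping groups share one budget.

We assume that task types are i.i.d. from a known finite population, that each type has a known conservative runtime bound between 1 and $D$ times the per-task budget, and that single types count as groups. Outcomes may be adversarial. For sufficiently long horizons, we characterize the minimax mean squared coverage error up to absolute constants, over all adaptive censoring policies. The smallest moment attainable up to logarithmic factors is $1/2$ for hierarchies and $k/(k+1)$ for boxes in $k$ independent attributes. It is $(k+1)/(k+3)$ for half-spaces in the uniform $k$-dimensional ball, and $1$ for boxes in two dependent attributes. In particular, with two independent attributes, some group can suffer a squared error of order $D^{1/4}$ times the optimum for its own share of the budget. These exponents follow from an equivalence between budget allocation and Solyanik estimates in harmonic analysis.

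## 1 Introduction

An upper predictive bound (UPB) tells a user how many interactions an agent may need to finish a task. To keep such bounds calibrated, an evaluator must run some tasks long enough to see whether the bound held. Lotan, Feldman and Romano (2026) formalized this problem and proposed PROBE, which calibrates UPBs online with an average budget of $C_{\rm task}$ interactions per task. If a check can cost $DC_{\rm task}$ interactions, their feasibility condition supports an observation probability of $1/D$. Their coverage certificate after $T$ tasks then contains a term of order $\sqrt{D/T}$.

This guarantee treats every task as if it were the longest one. It also concerns only the average over the whole stream, and its authors list group-conditional coverage as an open direction. These two limitations interact.

For example, suppose tasks are described by repository size and issue length, each with about $D^{1/4}$ equally likely levels. A task is $D$ times more expensive when the two levels add up to at least a threshold. Each team handles the tasks below its own pair of limits. If these limits lie on the threshold, only a $D^{-1/2}$ fraction of the team's tasks are expensive. The team can then pay for checking them out of the allowance of its cheap tasks. However, all teams rely on the *same* cheap tasks, while their expensive tasks are disjoint. Serving all of them takes about $D^{1/4}$ times the available budget.

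We therefore ask: *First, can an adaptive method **avoid** this conflict? Second, which **moment** of its own costs can each group be promised?*

### 1.1 Our Contribution

For a group $g$ with $n_g$ expected tasks, we study guarantees of the form

$$
\text{mean squared coverage error on }g\;\le\;\text{price}\times\frac{\alpha\,\|v\|_{p,g}}{n_g}\qquad\text{for every group }g.
$$

Here $1-\alpha$ is the target coverage, $v$ is the checking cost in units of $C_{\rm task}$, and $\|v\|_{p,g}=\mathbb E[v^p\mid g]^{1/p}$. Smaller $p$ is a stronger promise. The value $p=1/2$ corresponds to the best allocation of the group's own share of the budget. In the model of Section 1.2, we prove the following.

- **A lower bound for every method:** At polynomially long horizons, the minimax price equals the value of a static allocation problem up to absolute constants (Theorem 1). Partial runs, learned corrections and adaptive allocation can improve it only by a constant factor.
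- **A geometric characterization:** For every family of groups, polynomial growth of the price in $D$ is determined by a Solyanik-type covering inequality, with no logarithmic loss (Theorem 2).
- **Sharp rates:** We compute the worst-case price for four classes (Theorem 4). Below the critical moment it is polynomial in $D$. At or above it, the price is at most polylogarithmic.

| Groups, together with single types | Critical moment | Price at $p=1/2$ |
|---|---|---|
| A hierarchy, or intervals of one attribute | $1/2$ | $\Theta(\log D)$ |
| Half-spaces in the uniform ball of $\mathbb R^k$, $k\ge2$ | $\frac{k+1}{k+3}$ | $\Theta_k(D^{(k-1)/(2k+2)})$ |
| Boxes in $k\ge2$ independent attributes | $\frac{k}{k+1}$ | $\Theta_k(D^{(k-1)/(2k)})$ |
| Boxes in two arbitrarily dependent attributes | $1$ | $\Theta(\sqrt D)$ |

The closest lower bound we know is due to Qiao et al. (2026). They prove a minimax coverage rate of order $(T\pi_{\min})^{-1/2}$ when an external logger observes outcomes with probability at least $\pi_{\min}$. Here the method chooses what to observe, observations have unequal costs, and the obstruction comes from overlap between groups. Appendix B discusses further work and credits the tools we use.

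### 1.2 Problem Setup

A *population* $\mathcal P=(\mathcal Z,P,\mathcal G)$ consists of a finite set of task types, a distribution with $P_{\min}=\min_zP(z)>0$, and a family of nonempty subsets of $\mathcal Z$ called groups. Every singleton is a group. A *cost profile* is a map $v:\mathcal Z\to\{1,\dots,D\}$. We write $u(z)=C_{\rm task}v(z)$, where $C_{\rm task}$ is a positive integer. The method knows $\mathcal P$ and $v$. Throughout, $\alpha\in(0,1/2]$ and $p\in[1/2,1]$.

In round $t$, a type $X_t\sim P$ arrives independently of the past. The method chooses a finite bound $U_t\ge0$ and an integer censoring time $C_t\ge0$, possibly at random. The task has a time-to-success $T_t\in\{1,2,\dots,\infty\}$. The method observes $\tilde T_t=\min(T_t,C_t)$ and $\mathbf 1\{T_t\le C_t\}$, and pays $\tilde T_t$. There is no free user run, as in the experiments of Lotan et al.

Let $\mathcal D_{t-1}$ be the observed history. An *environment* specifies the law of $T_t$ given $(X_t,\mathcal D_{t-1})$. Conditionally on these, $T_t$ is independent of the method's randomness. The law may change arbitrarily with the history, subject to one condition.

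**Assumption 1 (Conservative envelope).** For every $t$, $\mathbb P(T_t>u(X_t)\mid X_t,\mathcal D_{t-1})\le\alpha/2$.

Let $m_t=\mathbb P(T_t>U_t\mid X_t,\mathcal D_{t-1},U_t)$, and define

$$
S_g=\sum_{t\le T:\,X_t\in g}(m_t-\alpha),\qquad n_g=TP(g).
$$

The coverage error on $g$ is $S_g/n_g$. A method is *feasible* if $\mathbb E\sum_{t\le T}\tilde T_t\le TC_{\rm task}$ in every environment satisfying Assumption 1. The minimax price is

$$
R_{p,T}(\mathcal P,v)=\inf_{\text{feasible methods}}\ \sup_{\text{environments}}\ \max_{g\in\mathcal G}\ \frac{\mathbb E[(S_g/n_g)^2]}{\alpha\|v\|_{p,g}/n_g}.\tag{1}
$$

Our own method also satisfies the stronger prefix constraint of Lotan et al.:

$$
\sum_{j\le t}\mathbb E[\tilde T_j\mid X_j,\mathcal D_{j-1}]\le tC_{\rm task}\quad\text{for all }t,\text{ almost surely}.\tag{2}
$$

We write $\lesssim$ and $\asymp$ for bounds up to constants that depend only on $p$ and on the parameters $k,\sigma$ of the statement.

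## 2 Background

Adaptive conformal inference (Gibbs and Candès, 2021) raises a bound after a miss and lowers it otherwise. Under a budget, a task is checked with some probability $\pi$, and an observed miss receives weight $1/\pi$.

Suppose each task of type $z$ is allotted $w(z)C_{\rm task}$ interactions on average. Its weight is then about $v(z)/w(z)$, and the budget requires $\mathbb Ew\le1$. The variance of the feedback on a group is proportional to $\mathbb E[v/w\mid g]$. This leads to the *allocation value*

$$
\rho_p(\mathcal P,v)=\min_{w>0,\ \mathbb Ew\le1}\ \max_{g\in\mathcal G}\frac{\mathbb E[v/w\mid g]}{\|v\|_{p,g}}.\tag{3}
$$

The singleton groups keep near-optimal $w$ away from zero, so the minimum is attained. We write $\rho_p(\mathcal P;D)$ for the maximum of (3) over profiles bounded by $D$.

Two classical allocations mark the ends of the range of $p$. If a group controls its own share, so that $\mathbb E[w\mid g]\le1$, Cauchy–Schwarz gives $\min_w\mathbb E[v/w\mid g]=\|v\|_{1/2,g}$. The minimizer is the square-root rule $w\propto\sqrt v$ (Cochran, 1977). At the other end, equal spending $w\equiv1$ gives every group $\|v\|_{1,g}$.

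Every admissible $w$ has $w(z)\le1$ for some $z$. Also, $\mathbb E[v\mid g]\le D^{1-p}\mathbb E[v^p\mid g]\le D^{1-p}\|v\|_{p,g}$. Hence

$$
1\le\rho_p(\mathcal P,v)\le D^{1-p}.\tag{4}
$$

## 3 Proposed Method

Our method shows that the lower bounds are attained. It combines a standard calibration step with an allocation that accounts for overlap.

### 3.1 Calibration under Censoring

Given $w>0$ with $\mathbb Ew\le1$, set $\pi(z)=\min\{1,w(z)/(2v(z))\}$. Call round $t$ *open* if $\sum_{j\le t}\pi(X_j)v(X_j)\le t$, and *closed* otherwise.

**Algorithm 1.** Fix $\eta\in[T^{-1/4},1]$ and initialize $Y(z)=0$ for all $z$. In round $t$, with $z=X_t$:

1. Issue $U_t=u(z)\min\{1,\max\{0,\eta Y(z)\}\}$.
2. If the round is closed, set $C_t=0$ and make no update.
3. Otherwise, draw $B_t\sim\mathrm{Bernoulli}(\pi(z))$ and set $C_t=B_tu(z)$. Compute $\hat e_t=B_t\mathbf 1\{T_t>U_t\}/\pi(z)$ and add $\hat e_t-\alpha$ to $Y(z)$.

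### 3.2 Group-Informed Budget Allocation

One can take $w$ to solve the convex program (3). There is also an explicit choice. For $f\ge0$, define the *minimal function*

$$
\mu f(z)=\min_{g\ni z}\mathbb E[f\mid g].
$$

Set

$$
s=\frac{1-p}{p},\qquad f=v^p,\qquad\varphi=\frac f{\mu f},\qquad w=\frac{\varphi^s}{\mathbb E\varphi^s}.\tag{5}
$$

Thus a task receives extra budget when it is expensive relative to the cheapest group containing it.

Since $v=f^{1+s}$, we have $v/w=(\mathbb E\varphi^s)\,f\,(\mu f)^s$. On any group $g$, $\mu f\le\mathbb E[f\mid g]$. Therefore $\mathbb E[v/w\mid g]\le(\mathbb E\varphi^s)\,\mathbb E[f\mid g]^{1+s}$, which gives

$$
\rho_p(\mathcal P,v)\le\mathbb E\varphi^s.\tag{6}
$$

### 3.3 Theoretical Guarantees

**Theorem 1 (Minimax coverage error).** There is an absolute constant $c$ such that, for every population, every profile bounded by $D$, and every $T\ge(D/(\alpha P_{\min}))^c$,

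$$
\frac{\rho_p(\mathcal P,v)}{384}\le R_{p,T}(\mathcal P,v)\le9\,\rho_p(\mathcal P,v).
$$

The lower bound holds even for i.i.d. tasks. The upper bound is attained by Algorithm 1 with $w$ solving (3), and this algorithm satisfies (2).

The proof is in Appendix A.1. The error in (1) is two-sided because issuing $u(X_t)$ would satisfy a one-sided requirement at no cost. On our hard instances, overcoverage forces unnecessarily long bounds. The lower bound therefore also holds for the larger of the coverage deficit and the mean relative excess length, as shown at the end of Appendix A.1.1.

We next identify what makes (3) large. Call a set $A\subseteq\mathcal Z$ *$\theta$-diluted* if every $z\in A$ lies in some group $g$ with $P(A\mid g)\le\theta$. We call such a group a *witness* for $z$. For $\sigma>0$, define

$$
h(\theta)=\max\{P(A):A\text{ is }\theta\text{-diluted}\},\qquad H_\sigma(\mathcal P)=\sup_{\theta>0}\frac{h(\theta)}{\theta^\sigma}\ge1.
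$$

A bound on $H_\sigma$ limits how far groups that lie almost entirely inside a set can jointly reach outside it. In harmonic analysis, such bounds are called Solyanik estimates.

**Theorem 2 (Geometric characterization).** Let $\sigma>0$ and $\beta=1-p(1+\sigma)$. For every population, the following hold.

1. If $\beta>0$, then $\displaystyle\sup_{D\ge1}D^{-\beta}\rho_p(\mathcal P;D)\asymp H_\sigma(\mathcal P)$.
2. If $\beta=0$, then $\rho_p(\mathcal P;D)\lesssim H_\sigma(\mathcal P)\log^2(2D)$.
3. If $\beta<0$, then $\rho_p(\mathcal P;D)\lesssim\big(H_\sigma(\mathcal P)\log(2D)\big)^{s/\sigma}$.

The explicit allocation (5) attains all three upper bounds.

The proof is in Appendix A.2. For a class $\mathfrak F$ of populations, let

$$
\mathrm{Price}_p(\mathfrak F,D)=\sup_{\mathcal P\in\mathfrak F,\ v\le D}\ \limsup_{T\to\infty}R_{p,T}(\mathcal P,v).
$$

**Corollary 3 (Critical moment).** Let $\sigma^*$ be the supremum of all $\sigma>0$ for which $H_\sigma$ is bounded on $\mathfrak F$, with $\sup\varnothing=0$. For $p\in[1/2,1]$,

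$$
\mathrm{Price}_p(\mathfrak F,D)=D^{o(1)}\quad\Longleftrightarrow\quad p\ge\frac1{1+\sigma^*}.
$$

## 4 Examples

We consider four classes of populations. Singletons are always included among the groups.

- **Independent attributes.** $\mathcal Z$ is a product of $k$ finite ordered sets and $P$ is a product distribution. The groups are all boxes, meaning products of intervals.
- **Hierarchies.** $P$ is arbitrary, and any two groups are nested or disjoint.
- **Dependent attributes.** $P$ is any finitely supported distribution on $\mathbb Z^2$. The groups are the nonempty intersections of boxes with its support.
- **Half-spaces.** A feature vector is uniform on the unit ball of $\mathbb R^k$, $k\ge2$. The groups are finitely many half-spaces of positive mass. The types are the positive-mass cells of any finite measurable partition refining them.

**Theorem 4 (Sharp prices).** Let $D\ge2$ and $p\in[1/2,1]$.

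(a) For $k\ge1$ independent attributes,

$$
\mathrm{Price}_p\asymp\begin{cases}D^{\,1-p(k+1)/k},&p<\frac k{k+1},\\[2pt](\log D)^{k(1-p)/p},&p\ge\frac k{k+1}.\end{cases}
$$

(b) For hierarchies, $\mathrm{Price}_p\asymp(\log D)^{(1-p)/p}$.

(c) For two dependent attributes, $\mathrm{Price}_p\asymp D^{1-p}$.

(d) For half-spaces,

$$
\mathrm{Price}_p\asymp\begin{cases}D^{\,1-p(k+3)/(k+1)},&p<\frac{k+1}{k+3},\\[2pt](\log D)^{(k+1)(1-p)/(2p)},&p>\frac{k+1}{k+3}.\end{cases}
$$

At $p=\frac{k+1}{k+3}$, we have $\log D\lesssim\mathrm{Price}_p\lesssim\log^2D$.

The proof is in Appendix A.3. By (4) and Theorem 1, the maximal cost can always be replaced by the group's mean cost. Part (b) shows that no lower moment is attainable at a price independent of $D$, even for hierarchies. Part (c) shows that, with two dependent attributes, equal spending is already worst-case optimal up to a constant.

## 5 Discussion

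Overlapping groups compete for the savings on their shared cheap tasks. The resulting loss is information-theoretic, and its polynomial order is determined by the largest diluted sets.

Our results have several limitations. The upper bound needs a known type distribution and a known envelope. It calibrates each type separately, so the required horizon grows polynomially with $1/P_{\min}$. It controls each group's mean squared error, and it guarantees nothing about length beyond $U_t\le u(X_t)$. The lower bound is a worst-case statement in which unfinished transcripts reveal nothing, and informative transcripts could help on particular workloads. Constants are not optimized, and a factor of $\log D$ remains open for half-spaces at the critical moment.

## Appendix A: Theory

### A.1 Proof of Theorem 1: Minimax Coverage Error

Write $\rho=\rho_p(\mathcal P,v)$, $n_z=TP(z)$ and $S_z=S_{\{z\}}$. Put $W=2D^2$ and $y_T=T^{1/4}+33W^3/\alpha^2$. Since $|\mathcal Z|\le1/P_{\min}$ and $1/\alpha\ge2$, a large enough absolute constant $c$ ensures

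$$
T\ge\frac{54D|\mathcal Z|}\alpha,\qquad TP_{\min}\ge16D^2,\qquad y_T\le\alpha TP_{\min},\qquad|\mathcal Z|y_T+4D^2\le\tfrac12\sqrt{\alpha TP_{\min}}.\tag{7}
$$

#### A.1.1 Lower Bound

Fix a feasible method. We will turn the information it collects into an allocation for (3).

**Hard environments.** For $\gamma\in[\alpha/4,\alpha/2]^{\mathcal Z}$, a task of type $z$ never succeeds with probability $\gamma_z$. Otherwise its time-to-success is uniform on $\{1,\dots,u(z)\}$. Tasks are i.i.d., and Assumption 1 holds. Let $r$ be the method's worst ratio in (1) over these environments and all groups. By (4), we may assume $r<D$.

Define

$$
\ell_t=\min\{1,\lfloor U_t\rfloor/u(X_t)\},\qquad L_z=\sum_{t:X_t=z}\ell_t,\qquad N_z=|\{t:X_t=z\}|.
$$

Since $U_t$ is finite, $m_t=1-(1-\gamma_{X_t})\ell_t$. Therefore

$$
S_g=\sum_{z\in g}\big[(1-\alpha)N_z-(1-\gamma_z)L_z\big].\tag{8}
$$

Draw the $\gamma_z$ independently with density proportional to $(\gamma_z-\alpha/4)^2(\alpha/2-\gamma_z)^2$. This rescaled Beta$(3,3)$ density has Fisher information $I_0=40/(\alpha/4)^2=640/\alpha^2$. Expectations in the rest of this subsection include the prior. In particular, $\mathbb ES_g^2\le r\alpha n_g\|v\|_{p,g}$ for every group.

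For singletons, this and (7) give $\mathbb ES_z\le D\sqrt{n_z}\le n_z/4$. Hence (8) implies

$$
\mathbb EL_z\ge(1-\alpha)n_z-\mathbb ES_z\ge n_z/4.\tag{9}
$$

**Information per interaction.** Consider a round of type $z$, and put $a=\min\{1,C_t/u(z)\}$. Success is observed with probability $(1-\gamma_z)a$. Given an observed success, the law of its time does not depend on $\gamma_z$. The Fisher information of the round is therefore

$$
\frac a{(1-\gamma_z)(1-(1-\gamma_z)a)}\le\frac a{\gamma_z(1-\gamma_z)}\le\frac{6a}\alpha.
$$

Its expected cost is at least $\sum_{j=1}^{au(z)}\big(1-\frac{j-1}{u(z)}\big)\ge au(z)/2$.

Let $J_z$ be the total expected information from rounds of type $z$, and let $b_z$ be their total expected cost. Then $J_z\le12b_z/(\alpha u(z))$, and feasibility gives $\sum_zb_z\le TC_{\rm task}$. Define

$$
w(z)=\frac{\alpha v(z)(I_0+J_z)}{24\,n_z}.\tag{10}
$$

This allocation is admissible in (3), because (7) gives

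$$
\sum_zP(z)w(z)\le\frac{640D|\mathcal Z|}{24\alpha T}+\frac{\sum_zb_z}{2TC_{\rm task}}\le1.
$$

**A van Trees argument.** Given the method's random seed, the data take finitely many values, and their likelihood is a polynomial in $\gamma$. Let $\psi_z$ be the derivative in $\gamma_z$ of the logarithm of the prior density times this likelihood. It equals the prior score plus the scores of the rounds of type $z$.

Given $\gamma$, the round scores are martingale differences, and each round contributes to only one type. The prior scores are independent and centered. Thus the $\psi_z$ are orthogonal, with $\mathbb E\psi_z^2=I_0+J_z$.

For fixed seed and data, (8) gives $\partial S_g/\partial\gamma_z=L_z$ when $z\in g$. The prior density vanishes at its endpoints, so integration by parts yields $\mathbb E[S_g\psi_z]=-\mathbb EL_z$. Bessel's inequality, (9) and (10) now give

$$
r\alpha n_g\|v\|_{p,g}\ge\mathbb ES_g^2\ge\sum_{z\in g}\frac{(\mathbb EL_z)^2}{I_0+J_z}\ge\frac{\alpha}{384}\sum_{z\in g}n_z\frac{v(z)}{w(z)}=\frac{\alpha n_g}{384}\,\mathbb E[v/w\mid g].
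$$

The same $w$ works for every group, so $r\ge\rho/384$. ∎

**Deficit or excess length.** In these environments, the conditional $(1-\alpha)$-quantile is $\lceil q_z\rceil$, where $q_z=u(z)(1-\alpha)/(1-\gamma_z)$. Since $\ell_t\le U_t/u(X_t)$, we have $\alpha-m_t\le(1-\alpha)(U_t/q_{X_t}-1)$. Consequently,

$$
|S_g|\le\max\Big\{S_g,\ \sum_{t:X_t\in g}(U_t/q_{X_t}-1)\Big\}.
$$

The lower bound thus remains true with this maximum in place of $S_g$.

#### A.1.2 Upper Bound

Let $w$ solve (3). The singleton groups give $w\ge1/\rho\ge1/D$. Hence

$$
1/\pi\le W,\qquad\mathbb E[1/\pi\mid g]\le1+2\rho\|v\|_{p,g}\le3\rho\|v\|_{p,g}.\tag{11}
$$

**Budget.** An open round has conditional expected cost at most $C_{\rm task}\pi(X_t)v(X_t)$, and a closed round costs nothing. Applying the definition of an open round to the last one up to time $t$ proves (2).

The variables $\pi(X_t)v(X_t)$ are i.i.d. in $[0,D]$ with mean at most $1/2$. By Hoeffding's inequality, round $t$ is closed with probability at most $e^{-t/(2D^2)}$. The number of closed rounds therefore has $L^2$ norm at most $\sum_{t\ge1}e^{-t/(4D^2)}\le4D^2$.

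**Stability.** Condition on the whole sequence of types. This fixes the update times. It does not change the conditional law of any round, because future types are independent of the past.

Fix $z$, and let $Y_j$ be its state after $j$ updates. The next increment $\xi$ satisfies $|\xi|\le W$ and has conditional mean $m_t-\alpha$. If $Y_j\ge1/\eta$, then $U_t=u(z)$ and this mean is at most $-\alpha/2$. If $Y_j\le-1/\eta$, then $U_t=0$ and the mean is $1-\alpha\ge\alpha/2$.

Let $\lambda=\alpha/(4W^2)$ and fix a sign $\epsilon\in\{-1,1\}$. When $\epsilon Y_j\ge1/\eta$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ bounds the conditional mean of $e^{\lambda\epsilon\xi}$ by $1-\lambda\alpha/4$. Otherwise $\epsilon Y_{j+1}\le1/\eta+W$. Thus $\Phi_j=\mathbb Ee^{\lambda(\epsilon Y_j-1/\eta-W)}$ satisfies

$$
\Phi_0\le1,\qquad\Phi_{j+1}\le(1-\lambda\alpha/4)\Phi_j+1,
$$

and so $\Phi_j\le4/(\lambda\alpha)$. Using $x_+^2\le2e^{\lambda x}/\lambda^2$ for both signs,

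$$
\mathbb E(|Y_j|-1/\eta-W)_+^2\le\frac{16}{\lambda^3\alpha}=\Big(\frac{32W^3}{\alpha^2}\Big)^2.
$$

After removing the conditioning, each final state $Y(z)$ has $L^2$ norm at most $y_T$.

**Coverage conclusion.** Let $M_g$ be the sum of $m_t-\hat e_t$ over open rounds with $X_t\in g$. Then

$$
S_g=M_g+\sum_{z\in g}Y(z)+\sum_{t\text{ closed},\,X_t\in g}(m_t-\alpha).
$$

By (7), the last two terms together have $L^2$ norm at most $\frac12\sqrt{\alpha n_g}$.

The summands of $M_g$ are martingale differences with conditional variance at most $m_t/\pi(X_t)$. Since $\hat e_t$ is unbiased, the expected sum of $m_t$ over open rounds of type $z$ is at most $\alpha n_z+\mathbb EY(z)\le2\alpha n_z$. By (11),

$$
\mathbb EM_g^2\le2\alpha n_g\,\mathbb E[1/\pi\mid g]\le6\rho\,\alpha n_g\|v\|_{p,g}.
$$

Finally, $\rho\|v\|_{p,g}\ge1$ and $(\sqrt6+\frac12)^2<9$, so $\mathbb ES_g^2\le9\rho\,\alpha n_g\|v\|_{p,g}$. ∎

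The same proof applies to allocation (5), with $\rho$ replaced by $\mathbb E\varphi^s\in[1,D]$.

### A.2 Proof of Theorem 2: Geometric Characterization

Write $H=H_\sigma(\mathcal P)$ and $Q=D^p$. Note that $\beta=p(s-\sigma)$.

**Upper bounds.** In (5), we have $1\le\mu f\le f\le Q$. Fix $r\in[1,Q]$. Since $\varphi>r$ implies $f>r$, the set $\{\varphi>r\}$ is the union of at most $\log_2(2Q/r)$ sets

$$
A_j=\{\varphi>r,\ \ 2^jr<f\le2^{j+1}r\},\qquad j\ge0.
$$

For $z\in A_j$, a group $g$ attaining $\mu f(z)$ satisfies

$$
2^jr\,P(A_j\mid g)\le\mathbb E[f\mid g]<f(z)/r\le2^{j+1}.
$$

So $A_j$ is $(2/r)$-diluted, and

$$
P(\varphi>r)\le H(2/r)^\sigma\log_2(2Q/r).\tag{12}
$$

Insert (12) into $\mathbb E\varphi^s=1+\int_1^Qsr^{s-1}P(\varphi>r)\,dr$. There are three cases.

- If $s>\sigma$, the substitution $r=Qy$ gives $\mathbb E\varphi^s\lesssim HQ^{s-\sigma}=HD^\beta$.
- If $s=\sigma$, it gives $\mathbb E\varphi^s\lesssim H\log^2(2D)$.
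- If $s<\sigma$, use $P(\varphi>r)\le\min\{1,\Lambda r^{-\sigma}\}$ with $\Lambda=2^\sigma H\log_2(2Q)$. This gives $\mathbb E\varphi^s\le\frac\sigma{\sigma-s}\Lambda^{s/\sigma}$.

Inequality (6) completes all three upper bounds.

**Converse.** Suppose $\beta>0$, and let $K=\sup_DD^{-\beta}\rho_p(\mathcal P;D)$. Because the population is finite, there are $\theta\in(0,1]$ and a $\theta$-diluted set $A$ whose mass is $a=H\theta^\sigma$. We show that a small $K$ would produce a subset violating the definition of $H$.

Take $D=\lceil\theta^{-1/p}\rceil$, and set $v=D$ on $A$ and $v=1$ elsewhere. Every witness $g$ has

$$
\|v\|_{p,g}\le(1+\theta D^p)^{1/p}\le9.
$$

Let $w$ solve (3), and let $A'=\{z\in A:w(z)\le2/a\}$. Markov's inequality gives $P(A')\ge a/2$. For every witness $g$,

$$
P(A'\mid g)\,\frac{Da}2\le\mathbb E[v/w\mid g]\le9KD^\beta.
$$

Since $D^{\beta-1}\le\theta^{1+\sigma}$, the set $A'$ is $(18K\theta/H)$-diluted. By the definition of $H$,

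$$
\frac a2\le H\Big(\frac{18K\theta}H\Big)^\sigma=a\Big(\frac{18K}H\Big)^\sigma.
$$

Thus $H\le18\cdot2^{1/\sigma}K$. ∎

**Proof of Corollary 3.** By Theorem 1, the price is within absolute constants of $\sup_{\mathcal P\in\mathfrak F}\rho_p(\mathcal P;D)$. The case $p=1$ follows from (4), so let $p<1$, which means $s>0$.

If $s\le\sigma^*$, apply Theorem 2(1) with $\sigma<s$ arbitrarily close to $s$. The price is then $O(D^\beta)$ for arbitrarily small $\beta>0$.

If $s>\sigma^*$, choose $\sigma\in(\sigma^*,s)$. Then $\beta>0$ and $H_\sigma$ is unbounded on $\mathfrak F$, so $D^{-\beta}\mathrm{Price}_p$ is unbounded. By (4), this can happen only along a sequence $D\to\infty$. ∎

### A.3 Proof of Theorem 4: Sharp Prices

By Theorem 1, it suffices to estimate $\sup_{\mathcal P}\rho_p(\mathcal P;D)$ for each class. All the polynomial lower bounds use one lemma.

**Lemma 5 (Disjoint expensive parts).** Let $A$ be a disjoint union of nonempty sets $A_i$. Suppose there are groups $g_i$ with $g_i\cap A=A_i$ and $\kappa D^{-p}\le P(A_i\mid g_i)\le D^{-p}$. Then

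$$
\rho_p(\mathcal P;D)\ge\tfrac14\,\kappa\,D^{1-p}P(A).
$$

*Proof.* Set $v=D$ on $A$ and $v=1$ elsewhere. Then $\|v\|_{p,g_i}\le2^{1/p}\le4$. If $\mathbb Ew\le1$, some $i$ has $\mathbb E[w\mid A_i]\le1/P(A)$. Jensen's inequality gives $\mathbb E[v/w\mid g_i]\ge\kappa D^{-p}\cdot D\,P(A)$. ∎

#### A.3.1 Independent Attributes

Both lower bounds use the uniform distribution on $\{1,\dots,2n\}^k$. For $z$ in the upper corner $\Omega=\{n+1,\dots,2n\}^k$, let $g_z=\prod_i\{1,\dots,z_i\}$. Then $n^k\le|g_z|\le(2n)^k$.

**Polynomial lower bound.** Take $n=\lceil D^{p/k}\rceil$. The coordinate sum takes at most $kn$ values on $\Omega$, so one of its level sets $A\subseteq\Omega$ has $P(A)\ge1/(k2^kn)$. For $z\in A$, we have $g_z\cap A=\{z\}$ and $4^{-k}D^{-p}\le1/|g_z|\le D^{-p}$. Lemma 5 yields

$$
\rho_p\ge\frac{D^{1-p-p/k}}{k\,8^{k+1}}.
$$

Types with a larger coordinate sum lie in none of these boxes. They may also be given cost $D$, which gives the example in the introduction.

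**Logarithmic lower bound.** By (4), we may assume $D\ge4^k$. Take $n=\lfloor(\log_2D)/(2k)\rfloor$ and $v(z)=2^{\sum_i(z_i-1)}\le D$. Since $P(\Omega)=2^{-k}$, every admissible $w$ has $w(z)\le2^k$ at some $z\in\Omega$.

Put $N=|g_z|$. Summing geometric series, with $(1-2^{-p})^{-1}\le4$, gives $\mathbb E[v^p\mid g_z]\le4^kv(z)^p/N$. Hence

$$
\frac{\mathbb E[v/w\mid g_z]}{\|v\|_{p,g_z}}\ge\frac{v(z)/(2^kN)}{16^kv(z)N^{-1/p}}=\frac{N^s}{32^k}\gtrsim(\log D)^{ks}.
$$

**Upper bounds.** Let $\mu_i$ be the minimal function over intervals in coordinate $i$, with the other coordinates fixed. For $F\ge0$ and $y>0$,

$$
\mathbb E\big[F\,\mathbf 1\{\mu_iF\le y\}\big]\le2y.\tag{13}
$$

Indeed, on each line, the set $\{\mu_iF\le y\}$ is a union of intervals on which $F$ averages at most $y$. A minimal subcover covers each point at most twice. Summing over this subcover and averaging over lines proves (13).

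Put $F_0=F$ and $F_i=\mu_iF_{i-1}$. Because $P$ is a product, averaging over a box one coordinate at a time shows that $F_k\le\mu F$.

First let $F=\mathbf 1_A$ for a $\theta$-diluted set $A$, with $\theta<1$. On $A$, we have $F_0=1$ and $F_k\le\theta$. At each point of $A$, the first $i\ge1$ with $F_i\le\theta^{i/k}$ also has $F_{i-1}\ge\theta^{(i-1)/k}$. By (13), for each $i$ the set where both inequalities hold has mass at most $2\theta^{1/k}$. Thus $H_{1/k}\le2k$, and Theorem 2(1) settles the case $p<k/(k+1)$.

Now let $p\ge k/(k+1)$, so that $ks\le1$, and take $F=f$. Every $F_i$ lies in $[1,Q]$, where $Q=D^p$. We can therefore write

$$
\frac1{F_i}=\frac1Q+\int_1^Q\mathbf 1\{F_i\le y\}\frac{dy}{y^2}.
$$

Together with (13), this gives $\mathbb E[F_{i-1}/F_i]\le1+2\ln Q$. Since $\varphi\le\prod_iF_{i-1}/F_i$, the inequalities of Jensen and Hölder imply

$$
\mathbb E\varphi^s\le(\mathbb E\varphi^{1/k})^{ks}\le\prod_{i=1}^k\big(\mathbb E[F_{i-1}/F_i]\big)^s\le(1+2\ln D)^{ks}.
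$$

Inequality (6) completes part (a).

#### A.3.2 Hierarchies and Dependent Attributes

In a hierarchy, $\{\mu F\le y\}$ is a disjoint union of groups on which $F$ averages at most $y$. So (13) holds for $\mu$, and the preceding calculation with $k=1$ gives the upper bound. The logarithmic lower bound for $k=1$ uses only initial segments, which form a hierarchy together with the singletons. This proves (b).

For (c), let $N=\lfloor D^p\rfloor$. Put mass $1/2$ at $(0,0)$, and mass $1/(2N)$ at each point $(i,N+1-i)$ for $1\le i\le N$. The box $[0,i]\times[0,N+1-i]$ contains only the origin and the $i$th point. That point has conditional mass $1/(N+1)\in[D^{-p}/2,D^{-p}]$. Lemma 5 gives $\rho_p\ge D^{1-p}/16$, and (4) is the matching upper bound.

#### A.3.3 Half-Spaces

**Upper bounds.** We use the following theorem of Dudley (1974). For $0<\delta\le1$, every nonempty compact convex set $K\subseteq[-1,1]^k$ is contained in an intersection of $O_k(\delta^{-(k-1)/2})$ closed half-spaces that lies within distance $\delta$ of $K$.

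Let $A$ be $\theta$-diluted, with $\theta<1$. Singletons cannot be witnesses. Up to a null set, $A$ is therefore covered by finitely many open half-spaces $G_i$ with $P(A\cap G_i)\le\theta$. Let $K=[-1,1]^k\setminus\bigcup_iG_i$. If $K$ is empty, Helly's theorem shows that at most $k+1$ of the $G_i$ cover the cube, so $P(A)\le(k+1)\theta$.

Otherwise, let $V_j\supseteq K$ be Dudley's half-spaces. For each $j$, the convex set $[-1,1]^k\setminus V_j$ and the complements of the $G_i$ have empty intersection. By Helly's theorem, at most $k+1$ of the $G_i$ cover $[-1,1]^k\setminus V_j$. Hence $P(A\setminus V_j)\le(k+1)\theta$.

The rest of $A$ lies outside $K$ and within distance $\delta$ of it. By Steiner's formula, this region has volume $O_k(\delta)$. Altogether,

$$
P(A)\lesssim\theta\,\delta^{-(k-1)/2}+\delta.
$$

Taking $\delta=\theta^{2/(k+1)}$ gives $H_{2/(k+1)}\lesssim1$. Theorem 2 now gives all the upper bounds in (d).

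**Polynomial lower bound.** In a ball with radius between $1/4$ and $1/2$, a cap of height $\delta\le1/8$ has volume of order $\delta^{(k+1)/2}$ and angular radius of order $\sqrt\delta$. By a maximal packing of directions, the ball contains disjoint caps of this height with total volume $\gtrsim\delta$.

Take these caps in the concentric ball of radius $1/2$ as the sets $A_i$. Take the half-spaces that cut them off as the groups $g_i$, each of which has mass of order one. Set $\delta=c_kD^{-2p/(k+1)}$ with $c_k$ small. Lemma 5 applies with $\kappa\gtrsim1$ and gives $\rho_p\gtrsim D^{1-p-2p/(k+1)}$.

**Logarithmic lower bound.** By (4), we may assume that $L=\lfloor\log_2D\rfloor\ge8$. Set $v=2^{L-j}$ on the shell $(j-1)/L<|y|\le j/L$, for $1\le j\le L$.

For each $j\in[L/4,L/2]$, pack the ball of radius $j/L$ with disjoint caps of height $1/L$ as above. These caps lie in shell $j$. Use the half-spaces that cut them off as groups, and let the types refine both the half-spaces and the shells.

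All the caps together have mass $\gtrsim1$. So for every admissible $w$, some cap has average $w\lesssim1$. Let $g$ be its half-space, let $j$ be its shell, and put $v_0=2^{L-j}$. Jensen's inequality gives

$$
\mathbb E[v/w\mid g]\gtrsim v_0L^{-(k+1)/2}.
$$

The group $g$ has mass $\gtrsim1$ and misses the shells before $j$. It meets shell $j+i$ in mass $\lesssim((i+1)/L)^{(k+1)/2}$. Therefore

$$
\mathbb E[v^p\mid g]\lesssim v_0^pL^{-(k+1)/2}\sum_{i\ge0}2^{-ip}(i+1)^{(k+1)/2}\lesssim v_0^pL^{-(k+1)/2}.
$$

It follows that $\rho_p\gtrsim L^{s(k+1)/2}$. At the critical moment this exponent equals one. This completes part (d). ∎

## Appendix B: Additional Related Work

With full feedback, online group-conditional coverage is achieved by Bastani et al. (2022) and, more recently, by Bharti et al. (2026). No allocation question arises in that setting. Davidov et al. (2026) optimize censoring probabilities for offline marginal time-to-event bounds. Harding, Singh and Kandasamy (2026) give minimax budgeted designs for a population mean and for the means of disjoint groups. The calibration step in Algorithm 1 is a per-type version of the weighted update studied by Lotan et al. (2026) and Qiao et al. (2026). Our analysis uses the drift method of Hajek (1982) and the van Trees method (Gill and Levit, 1995).

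Program (3) is a multi-constraint survey allocation problem of the kind studied by Bethel (1989). Taking a pointwise maximum of separate allocations, as (5) does, is an established heuristic (Acharya, Gibbons and Poosala, 2000), and it is known to inflate survey budgets (Tam, 2026). To our knowledge, the worst-case inflation that *every* allocation must incur, the critical moments, and the equivalence in Theorem 2 are new.

The minimal function is due to Cruz-Uribe and Neugebauer (1995). The exponent $1/k$ for boxes under Lebesgue measure is due to Solyanik (1993). Our bound on $H_{1/k}$ adapts the coordinate-wise iteration of Hagelstein and Parissis (2013), and our corner and cap constructions follow the geometry of their sharpness examples. Huang (2026) and Mukherjee (2026) prove sharp Solyanik estimates on lattices and for Euclidean balls, respectively. What we add is that estimates of this kind are both necessary and sufficient for sharing an evaluation budget at a given polynomial price.
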